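\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\w}{\omega}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\fix}{fix}
\DeclareMathOperator{\nxt}{next}

\begin{document}
\title{Stochastic Control \& Ordinal Automata:\\ Concurrent Games of Transfinite Length}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study the control of finite ordinal automata with random transitions, when controller and environment move simultaneously and both observe the past. For every countable ordinal length and every monadic second-order specification, the game has a value. For rational data this value is algebraic and computable. If instead the play goes on until it halts, with no countable bound on its length, a game with three non-terminal states can fail to have a value. For rational data the lower and upper values of such halting games are still algebraic and computable, and the existence of a value and of optimal strategies is decidable.
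\end{abstract}

\section{Introduction}

\paragraph{Controller synthesis.}
A plant may fail at random, and its environment may act at the same instant as the controller. The standard model for both effects is a concurrent stochastic game, in which the players need randomized strategies. One asks whether the game has a \emph{value}, that is, whether the probabilities which the two players can guarantee agree, and then one wants to compute it. For finite arenas, plays of length $\w$ and $\w$-regular specifications, the value exists \cite{Martin} and can be computed \cite{AM}.

\paragraph{Ordinal automata and Zeno behaviors.}
A bouncing ball, or a circuit much faster than its controller, is conveniently described by a run that continues after infinitely many steps. Ordinal automata produce such runs by means of limit transitions. Demri and Nowak \cite{DN} proposed them as models of plants with runs of length $\w^k$, and Cachat \cite{Cachat} solved their control problem. These models have no probabilities, and the length of the runs is fixed in advance.

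\paragraph{Long games.}
Two usual tools are lost when probabilities are added. Borel determinacy is not available: for length $\w\cdot2$ it implies analytic determinacy, which ZFC does not prove \cite{Harrington}. And the composition method, which solves turn-based deterministic games of countable length \cite{Rabinovich}, relies on there being finitely many types of games. The type of a stochastic game is a real-valued map, so the lengths $\w,\w^2,\w^3,\dots$ could all give different values.

\paragraph{Our contribution.}
We consider finite arenas and Borel strategies that see the whole past. All proofs are in ZFC.
\begin{enumerate}
\item Every game of fixed countable length with a monadic second-order (MSO) specification has a value. For rational data it is algebraic and computable. With $n$ states and a payoff that depends on the last state, all countable lengths $\w^\beta$ with $\beta>n$ give exactly the same value (Theorem~\ref{thm:fixed}, Corollary~\ref{cor:mso}).
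\item If the play continues through the countable ordinals until it halts, the lower value can be $0$ and the upper value $1$ (Theorem~\ref{thm:gap}).
\item For these halting games with rational data, both values are nevertheless algebraic and computable. One can decide whether they agree and whether they are attained (Theorem~\ref{thm:halt}).
\end{enumerate}
The two settings differ because an error $\eps$ can be divided among countably many positions, but not among $\aleph_1$ of them. Without a horizon, we must therefore find out when a player can avoid every error.

\paragraph{Related work.}
Rabinovich \cite{Rabinovich} extended the determinacy and decidability parts of the B\"uchi--Landweber theorem \cite{BL} to all countable ordinals. Cristau and Horn \cite{CH} solved graph games with limit transitions that are played until a target is reached. Both works treat turn-based games without chance. Our first result is a common extension of the settings of \cite{Rabinovich} and \cite{AM}. The second shows that the determinacy theorem of \cite{CH} has no such extension.

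We borrow several ideas. Lemma~\ref{lem:repeat} is a transfinite form of the one-state case of Everett's recursive games \cite{Everett}. Visiting the states in turn goes back to McNaughton \cite{McN}. The restarted strategies of the Appendix adapt the reset strategies of Gimbert and Horn \cite{GH}. Optimal strategies in concurrent games of length $\w$ are studied in \cite{BBL1,BBL2}, and our classification of transitions is in the spirit of those papers. The example is built from the hide-or-run game \cite{AHK}.

\paragraph{Plan of the paper.}
Section~\ref{sec:defs} defines the model. Section~\ref{sec:fixed} treats a fixed horizon and Section~\ref{sec:halt} treats halting games, with one proof deferred to the Appendix. Section~\ref{sec:ex} gives the game without a value.

\section{Playing along Transfinite Sequences}\label{sec:defs}

We write $\Delta(Q)$ for the set of distributions on a finite set $Q$, and $\mu\cdot f$ for the mean of a vector $f$ under $\mu$. The vector $g[s\mapsto y]$ is $g$ with its entry at $s$ replaced by $y$. We abbreviate $\E[X1_F]$ to $\E[X;F]$. Recall that $\gamma+\w^\beta=\w^\beta$ whenever $\gamma<\w^\beta$.

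\subsection{Stochastic Ordinal Automata}

An \emph{arena} consists of
\begin{itemize}
\item a finite set $Q$ of states,
\item finite nonempty action sets $A$ for the controller (Cont, she) and $B$ for the environment (Env, he),
\item one-step transitions $\delta:Q\times A\times B\to\Delta(Q)$,
\item limit transitions $\lambda:2^Q\setminus\{\emptyset\}\to\Delta(Q)$.
\end{itemize}
At position $\gamma$ the players choose $a_\gamma$ and $b_\gamma$ independently, and $q_{\gamma+1}$ is drawn from $\delta(q_\gamma,a_\gamma,b_\gamma)$. At a limit position $\gamma$, the \emph{cofinal set} $P$ consists of the states that occur cofinally below $\gamma$, and $q_\gamma$ is drawn from $\lambda(P)$.

A \emph{past} of countable length $\gamma$ is a sequence $(q_\beta,a_\beta,b_\beta)_{\beta<\gamma}$. A \emph{history} is a past followed by a state $q_\gamma$. A \emph{strategy} $\sigma$ of Cont gives, for each $\gamma$, a Borel map from histories of length $\gamma$ to $\Delta(A)$. Strategies $\tau$ of Env are defined in the same way. A strategy is \emph{pure} if it only uses point masses.

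An initial distribution and two strategies determine the law of the history of each countable length. At a limit one applies Kolmogorov's extension theorem and notes that the cofinal set is a Borel function of the past.

\subsection{Specifications}

A specification is an MSO sentence about the past, read as a word over $Q\times A\times B$. This includes the logics ${\rm LTL}(\w^k)$ \cite{DN,Cachat}. A \emph{deterministic ordinal automaton} has finitely many states, an initial state, accepting states, a one-step transition function, and a function giving the state at a limit from the cofinal set.

\begin{proposition}[B\"uchi \cite{Buchi}]\label{prop:buchi}
From an MSO sentence one can compute a deterministic ordinal automaton that is in an accepting state after reading a word of countable ordinal length if and only if the word satisfies the sentence.
\end{proposition}

The product of an arena with such an automaton is an arena, since the cofinal set of a product projects onto the cofinal sets of its factors. The added component is a Borel function of the past, so it gives the players no new information. We may therefore assume that the payoff depends only on the last state.

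A controller that acts once every $\w^{k-1}$ steps is modeled by a further product that ignores her other actions. Hidden choices that are judged in the worst case after the play, as in \cite{Cachat}, can be put in the specification with universal set quantifiers. We do not allow hidden random states. With them, it is undecidable already for length $\w$ whether the value is $1$ \cite{GO}.

\subsection{Control Problems}

Cont maximizes the expected payoff and Env minimizes it. The \emph{lower value} is $\sup_\sigma\inf_\tau$ of this expectation, and the \emph{upper value} is $\inf_\tau\sup_\sigma$. If they agree, they are the \emph{value}. A strategy of Cont is \emph{optimal} if it guarantees the lower value, and one of Env if it guarantees the upper value.

\paragraph{Fixed horizon.}
We are given a countable ordinal $\alpha$ and $f\in[0,1]^Q$. The payoff is $f(q_\alpha)$.

\paragraph{Halting games.}
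We are given terminal states with payoffs in $[0,1]$, and a number $c\in[0,1]$. Let $X_\alpha$ be the payoff of the first terminal state before position $\alpha$, or $c$ if there is none. For fixed strategies, only countably many positions have positive probability of being the halting position. So $\E X_\alpha$ is constant for all large $\alpha<\w_1$, and this constant is the expected payoff.

\section{Solving the Control Problem with a Fixed Horizon}\label{sec:fixed}

\subsection{Repeating a Stage}

Fix a countable horizon $\alpha$. We cut the game into \emph{pieces}. A piece starts at some position $\gamma<\alpha$ and ends at a Borel stopping time. Its rules may depend on $\gamma$, but not on the earlier play. The value of a piece is nondecreasing and $1$-Lipschitz in its payoffs.

Values \emph{compose}. Suppose that a piece either finishes the game or ends with one of finitely many outcomes $o$, after which the rest of the game has a value $y_o$ that does not depend on the position. If the piece with payoffs $y_o$ has a value, the whole game has the same value. Indeed, either player can play $\eps$-optimally in the piece, forget the past, and play $\eps$-optimally in the rest. Only countably many strategies are pasted, so the result is Borel.

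Let $\Phi:[0,1]\to[0,1]$ be nondecreasing and $1$-Lipschitz. Then $\Phi(x)-x$ is nonincreasing, and the fixed points of $\Phi$ form a nonempty closed interval. We write $\fix_c\Phi$ for the fixed point closest to $c$.

A \emph{stage} is a piece that either \emph{returns} at a later position or \emph{stops} with a payoff in $[0,1]$.

\begin{lemma}\label{lem:repeat}
Suppose that a stage with payoff $x$ on return has value $\Phi(x)$, for every $x$ and every starting position. Consider a game in which the stage is entered again after each return, and possibly also at limits of entry positions. If the payoff is $c$ when no stage stops, this game has value $\fix_c\Phi$.
\end{lemma}

\begin{proof}
Let $X$ be the payoff and $F_\gamma$ the event that a stage is entered at $\gamma$ and stops. For every $x$,
\begin{equation}\label{eq:sum}
\E X-x=\sum_{\gamma<\alpha}\E[X-x;F_\gamma]+(c-x)\,\Pb(\text{no stage stops}).
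\end{equation}
Suppose that Cont plays the stage entered at $\gamma$ with error $\eps'$ for the return payoff $x$. Given the past at entry, $(X-x)1_{F_\gamma}$ then has expectation at least $\Phi(x)-x-\eps'$.

Put $x^*=\fix_c\Phi$. If $x^*\le c$, Cont takes $x=x^*$ and positive errors $\eps_\gamma$ with $\sum_{\gamma<\alpha}\eps_\gamma\le\eps$. By \eqref{eq:sum}, $\E X\ge x^*-\eps$.

If $x^*>c$, then $x^*$ is the least fixed point. Cont takes any $x<x^*$ and the constant error $\eta=(\Phi(x)-x)/2>0$. Each stage stops with conditional probability at least $\eta$, so almost surely some stage stops. By \eqref{eq:sum}, $\E X\ge x$.

The argument for Env is symmetric.\qed
\end{proof}

\subsection{An Induction on the States}

For $S\subseteq Q$ and $g,f\in[0,1]^Q$, let $G_\alpha(S,g,f)$ be the following game. If $q_\gamma\notin S$ for some $\gamma<\alpha$, it ends at the least such $\gamma$ with payoff $g(q_\gamma)$. Otherwise its payoff is $f(q_\alpha)$.

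\begin{proposition}\label{prop:stable}
For each $S$ there is a map $V_S$ such that, for every countable $\beta>|S|$ and every $q$, the game $G_{\w^\beta}(S,g,f)$ has value $V_S(g,f)(q)$ from $q$. For a rational arena, one can compute a first-order definition of $V_S$ in the ordered field of reals.
\end{proposition}

\begin{proof}
Take $V_\emptyset(g,f)=g$. Now let $S=\{s_1,\dots,s_m\}$ and $\alpha=\w^\beta$ with $\beta>m\ge1$. We may replace $f(q_\alpha)$ by its conditional expectation $\lambda(P)\cdot f$, where $P$ is the cofinal set at $\alpha$. Put $c=\lambda(S)\cdot f$. In all the pieces below, leaving $S$ or reaching $\alpha$ ends the piece with the payoff of the game.

\smallskip\noindent\emph{Ticks.}
Write $\alpha=\sum_{k<\w}\w^{\beta_k}$ with $m\le\beta_k<\beta$, and call the nonzero partial sums \emph{ticks}. Ticks are limit ordinals. From any position below $\alpha$, the distance to the next tick is some $\w^{\beta_k}$, and the distance to $\alpha$ is $\w^\beta$. The induction hypothesis for sets of size $m-1$ applies to both lengths.

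\smallskip\noindent\emph{Waiting.}
Let $s\in S$. The piece that runs until the state is $s$, with payoff $z$ on arrival, has the vector of values
\[
L_s(z)=V_{S\setminus\{s\}}(g[s\mapsto z],f).
\]
Suppose instead that arrival pays $y$ if it occurs strictly before the next tick, and $z$ otherwise. Composing at that tick gives the values
\[
D_s(y,z)=V_{S\setminus\{s\}}(g[s\mapsto y],L_s(z)).
\]

\smallskip\noindent\emph{Rounds.}
A \emph{round} starts in $s_m$, makes one step, and then waits for $s_1,\dots,s_m$ in turn. It is \emph{short} if it ends strictly before the first tick after its start, and \emph{long} otherwise. The initial step cannot reach that tick. Pay $y$ for a short round and $z$ for a long one. Put $y_m=y$, $z_m=z$ and, for $i=m,\dots,2$,
\[
y_{i-1}=D_{s_i}(y_i,z_i)(s_{i-1}),\qquad z_{i-1}=L_{s_i}(z_i)(s_{i-1}).
\]
By composition, the round has the value $\Phi(y,z)$ of the matrix game with entries $\delta(s_m,a,b)\cdot D_{s_1}(y_1,z_1)$.

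\smallskip\noindent\emph{Three repetitions.}
A \emph{renewal} is a limit position below $\alpha$ with cofinal set $S$, taken just before the new state is drawn. For the moment, let a renewal end the play with payoff $x$. No renewal occurs inside a round, since each wait avoids one state of $S$.

First repeat rounds as long as they are short, and pay $z$ after a long one. Infinitely many consecutive short rounds all end before the same tick. Their supremum is thus below $\alpha$, and it is a renewal. By Lemma~\ref{lem:repeat}, this series of rounds has value
\[
\Psi(x,z)=\fix_x\Phi(\cdot,z).
\]

Next repeat such series as long as they end with a long round. Each long round reaches a new tick. So infinitely many of them exhaust $\alpha$, with cofinal set $S$ and payoff $c$. By Lemma~\ref{lem:repeat}, the game from $s_m$ up to the next renewal has value
\[
\Theta(x)=\fix_c\Psi(x,\cdot).
\]

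Finally, consider the stage that leads from one renewal to the next. It draws a state from $\lambda(S)$, waits for $s_m$, and continues as above. A limit of renewals below $\alpha$ is a renewal. Hence, if no such stage stops, renewals are cofinal in $\alpha$ and the payoff is $c$. By Lemma~\ref{lem:repeat}, the true value at a renewal is
\[
x^*=\fix_c\bigl(x\mapsto\lambda(S)\cdot L_{s_m}(\Theta(x))\bigr).
\]
By composition the game has the values $V_S(g,f)=L_{s_m}(\Theta(x^*))$.

This expression mentions neither $\beta$ nor the ticks. Values of matrix games and closest fixed points are first-order definable, which gives the last assertion.\qed
\end{proof}

\begin{theorem}\label{thm:fixed}
Consider an arena with $n$ states and a payoff $f\in[0,1]^Q$.
\begin{enumerate}
\item For every countable $\alpha$, the game of length $\alpha$ has a vector of values $T_\alpha f$.
\item If $\alpha=\w^{n+1}\cdot\xi+\nu$ with $\xi\ge1$ and $\nu<\w^{n+1}$, then $T_\alpha=T_{\w^{n+1}+\nu}$.
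\item For rational data the values are algebraic. They can be computed from the arena, $f$ and the Cantor normal form of $\alpha<\w^\w$. Item~2 reduces larger $\alpha$ to this case.
\end{enumerate}
\end{theorem}

\begin{proof}
An ordinal $\alpha<\w^\w$ is effectively MSO-definable. So some deterministic ordinal automaton is in an accepting state exactly at position $\alpha$. Form the product, let $S$ be its set of non-accepting states, and let $g(q,p)=f(q)$. For large finite $\beta$, the game $G_{\w^\beta}(S,g,g)$ is the original game of length $\alpha$. Proposition~\ref{prop:stable} gives its value and a first-order definition of that value. Quantifier elimination \cite{Tarski} gives item~3.

Proposition~\ref{prop:stable} with $S=Q$ shows that $T_{\w^\beta}$ is one and the same map $T$ for all countable $\beta>n$. Since $\w^{n+1}+\w^{n+2}=\w^{n+2}$, composition gives $T\circ T=T$. The ordinal $\w^{n+1}\cdot\xi$ is a nonempty finite sum of powers $\w^\beta$ with $\beta>n$. Hence $T_\alpha$ exists and equals $T\circ T_\nu$.\qed
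\end{proof}

The exponent $n+1$ cannot be lowered by more than two. Take the states $0,\dots,n-1$, let every step lead to $0$, and let the limit transition from $P$ lead to $\min(1+\max P,n-1)$. The state at position $\w^k$ is then $\min(k,n-1)$.

Together with Proposition~\ref{prop:buchi}, the theorem gives the following.

\begin{corollary}\label{cor:mso}
For every arena, MSO sentence and countable $\alpha$, the game of length $\alpha$ in which Cont maximizes the probability of the sentence has a value. Write $\alpha=\w^\w\cdot\xi+\nu$ with $\nu<\w^\w$. For a rational arena the value is algebraic, and it is computable from the arena, the sentence, $\nu$, and whether $\xi=0$.
\end{corollary}

\section{Solving the Control Problem without a Horizon}\label{sec:halt}

Positions now range over $\w_1$. For fixed strategies, we use events that depend on countably many positions, taken modulo null sets. The $\sigma$-field $\F_\gamma$ describes the history of length $\gamma$. Any family of events has an essential union, which is the union of a countable subfamily. The phrases ``at some position'' and ``never'' refer to this union and its complement. In particular, the payoff is $\F_\gamma$-measurable for all large $\gamma$. We will use the fact that
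\begin{equation}\label{eq:ccc}
\text{every family of disjoint non-null events is countable.}
\end{equation}
We compute the lower value. The upper value is obtained by exchanging the players.

\subsection{Referees and Claims}

The induction needs payoffs that can inspect the mixed action of Cont. From now on, a \emph{transition} $e$ is one of the following.
\begin{itemize}
\item A \emph{step} $(q,m,b)$, where $m\in\Delta(A)$ is the mixed action used by Cont. We put $\nxt(e)=\sum_a m(a)\delta(q,a,b)$.
\item A \emph{limit} $P$, where $P$ is the cofinal set. We put $\nxt(e)=\lambda(P)$.
\end{itemize}
A \emph{referee} $r$ is a bounded real Borel function on a Borel set of transitions, which are called \emph{final}. The payoff $X_r$ is $r(e)$ for the first final transition $e$ of the play, and $c$ if there is none. A halting game corresponds to the referee whose final transitions are the steps from terminal states.

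To avoid measurable selection over $\w_1$, we bound the lower value from both sides, by a generous and a strict notion of guarantee.

\paragraph{Claiming.}
A \emph{signal} is drawn from a standard Borel probability space before the play and shown to both players. It counts as part of every past. Cont \emph{can claim} $\ge x$ from $\mu\in\Delta(Q)$ if, for some signal and some strategy of hers, $\E X_r\ge x$ against every \emph{pure} strategy of Env. Claims $>x$ are defined likewise. Let $u_r(q)$ be the supremum of the numbers she can claim from $q$.

\paragraph{Securing.}
The \emph{residual} of a strategy after a past is the strategy it follows from then on. A strategy without signal is \emph{discrete} if it has countably many residuals in all, and the pasts of a given length with a given residual form a Borel set. Cont \emph{secures} $\ge x$ (or $>x$) if some discrete strategy gives $\E X_r\ge x$ (or $>x$) against \emph{every} strategy of Env.

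The referee is \emph{tame} if Cont secures $\ge u_r(q)-\eps$ from $q$, for all $q$ and $\eps>0$. In that case $u_r$ is the lower value.

The strategies of Cont built below switch among countably many discrete strategies. The switching rules are Borel and use only the current residual, finitely many counters, the state and the last transition. At a limit of switches they start afresh. Such strategies are again discrete.

\begin{lemma}\label{lem:fresh}
Let $F$ be a non-null event of the past before $\gamma$, such that $q_\gamma$ has law $\mu$ given any past in $F$. We also allow $F$ to prescribe $q_\gamma$, with $\mu$ a point mass. Let $X^\gamma$ be the payoff that $r$ assigns to the play from $q_\gamma$ on.
\begin{enumerate}
\item[(a)] Suppose that Cont cannot claim $>x$ (resp.\ $\ge x$) from $\mu$. Against any strategy of hers, Env has a pure continuation for which the expectation of $X^\gamma$ given the past is $\le x$ (resp.\ $<x$) almost surely on $F$.
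\item[(b)] Suppose that on $F$ Cont starts a strategy $\sigma$ that ignores the past. Given $F$, the rest of the play has the law generated by $\sigma$ and some strategy of Env. Hence, if $\sigma$ secures $\ge x$ (resp.\ $>x$), the expectation of $X^\gamma$ given the past is $\ge x$ (resp.\ $>x$) almost surely on $F$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Use the past, conditioned on any non-null subevent of $F$, as a signal. The claim fails, so some pure continuation has the required property on a non-null part of that subevent. Take a maximal disjoint family of such parts. It covers $F$ and is countable by \eqref{eq:ccc}, so the continuations can be pasted.

(b) As in Kuhn's theorem \cite{Kuhn}, let Env use the conditional law of his action given $F$ and the history since $\gamma$. The two laws of the play agree, by induction on the length. For the last assertion, apply this to every non-null subevent of $F$.\qed
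\end{proof}

\subsection{Exact Guarantees}

Fix $r$, and put $u=u_r$ and $K=2+|c|+\sup|r|$. The \emph{level} of a step from $q$ is $u(q)$, and the level of a limit $P$ is $\min_{q\in P}u(q)$. The \emph{worth} of $e$ is $r(e)$ if $e$ is final, and $\nxt(e)\cdot u$ otherwise.

A transition is a \emph{gain}, a \emph{loss} or \emph{neutral} when its worth is above, below or equal to its level. It is \emph{quiet} if it is neutral and not final. Given $Y\subseteq Z\subseteq Q$, a transition $e$ is
\begin{itemize}
\item \emph{bad} if it is a loss, or if it is quiet and $\nxt(e)(Z)<1$;
\item \emph{good} if it is a gain, or if it is quiet, not bad, and $\nxt(e)(Y)>0$.
\end{itemize}
The referee $r_{Z,Y}$ pays $-K$ on bad transitions and $K$ on good ones, and agrees with $r$ on the others. Every transition final for $r$ is final for $r_{Z,Y}$. We write $u_{Z,Y}$ for $u_{r_{Z,Y}}$.

\begin{lemma}\label{lem:exact}
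Suppose that $r$ and all the $r_{Z,Y}$ are tame. There is a largest set $Z$ such that $u_{Z,\emptyset}\ge u$ on $Z$. For this $Z$, obtain $Y$ from $\emptyset$ by adding, as long as possible, a state $q\in Z\setminus Y$ with $u_{Z,Y}(q)>u(q)$. Then, for the referee $r$, Cont secures whatever she can claim. From $\mu$ she can claim
\begin{itemize}
\item $\ge x$ if and only if $x<\mu\cdot u$, or $x=\mu\cdot u$ and $\mu(Z)=1$;
\item $>x$ if and only if $x<\mu\cdot u$, or $x=\mu\cdot u$, $\mu(Z)=1$ and $\mu(Y)>0$.
\end{itemize}
\end{lemma}

The proof is in the Appendix.

\subsection{Repeating a Stage $\w_1$ Times}

\begin{proposition}\label{prop:tame}
Every referee is tame. Given a rational arena, a rational $c$, and a first-order definition over the reals of a family of referees with real parameters, one can compute a first-order definition of $u_r$ as a function of the parameters.
\end{proposition}

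\begin{proof}
We use induction on the size of a set $S$ such that all steps from states outside $S$ are final. If $S=\emptyset$, then $u_r(q)=\sup_m\min_b r(q,m,b)$, and constant strategies show that $r$ is tame. Let $S=\{s_1,\dots,s_k\}$ with $k\ge1$.

Say here that a piece has value $y$ if Cont secures every number below $y$ and can claim none above $y$. These values compose: Cont uses Lemma~\ref{lem:fresh}(b), and Env uses Lemma~\ref{lem:fresh}(a) at each position where the next piece starts with positive probability. Payoffs now lie in $[-K,K]$, where $\fix$ is defined as before.

\smallskip\noindent\emph{Case 1: the limit $S$ is final.}
Waiting for $s\in S$ with payoff $y$ is described by the referee that pays $y$ on all steps from $s$ and otherwise agrees with $r$. It is tame by induction. Let $L_s(y)$ be its vector of values.

A round makes one step from $s_k$ and waits for $s_1,\dots,s_k$ in turn. Pay $y$ at its end, and put $y_k=y$ and $y_{i-1}=L_{s_i}(y_i)(s_{i-1})$. The round has value
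\[
\Phi(y)=\sup_m\min_b
\begin{cases}
r(s_k,m,b)&\text{if this step is final,}\\
\nxt(s_k,m,b)\cdot L_{s_1}(y_1)&\text{otherwise.}
\end{cases}
\]
A round that lasts forever counts as stopping with payoff $c$. After $\w$ completed rounds the position is countable and the limit $S$ ends the game. The proof of Lemma~\ref{lem:repeat} now applies, with the sum and the errors indexed by the number of the round. It shows that the value from $s_k$ is $y^*=\fix_{r(S)}\Phi$. Thus $r$ is tame and $u_r=L_{s_k}(y^*)$.

\smallskip\noindent\emph{Case 2: the limit $S$ is not final.}
Let $r_x$ extend $r$ by $r_x(S)=x$. This referee and all the $(r_x)_{Z,Y}$ fall under Case~1, so Lemma~\ref{lem:exact} applies to $r_x$.

Start from $\mu=\lambda(S)$. Until $r$ ends the game, begin a new \emph{block} at position $0$ and at each limit position with cofinal set $S$. These positions form a closed set. Let $B_\gamma$ be the event that a block starts at $\gamma$, and let $X^\gamma$ be the payoff for $r_x$ from there. We have $X^\gamma=x$ if another block follows, and $X^\gamma=X_r$ if this block is the last. Let $N$ be the event that no block is the last. Then
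\begin{equation}\label{eq:blocks}
\E X_r-x=\sum_{\gamma<\w_1}\E[X^\gamma-x;B_\gamma]+(c-x)\,\Pb(N).
\end{equation}
A term of the sum is nonzero only if the block at $\gamma$ is the last with positive probability. By \eqref{eq:ccc}, there are countably many such terms. This has the following consequence.
\begin{itemize}
\item[$(*)$] If the term at $\gamma$ is nonzero whenever $\Pb(B_\gamma)>0$, then $\Pb(N)=0$.
\end{itemize}
Indeed, the starting positions are then bounded below $\w_1$, and by closedness there is a last one.

Call $x$ \emph{sustainable} if, for $r_x$ and from $\mu$, either $x\le c$ and Cont can claim $\ge x$, or $x>c$ and she can claim $>x$.

Suppose that $x$ is sustainable. By Lemma~\ref{lem:exact}, Cont secures the claim. Let her use the same securing strategy in every block. By Lemma~\ref{lem:fresh}(b), all terms of the sum in \eqref{eq:blocks} are nonnegative. So is the remaining term: either $x\le c$, or the claim is strict and $(*)$ applies. Hence she secures $\ge x$ for $r$.

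Suppose that $x$ is not sustainable, and fix a signal and a strategy of Cont. We define a pure strategy of Env by recursion on $\gamma$. The law of the past before $\gamma$ is already determined. If $\Pb(B_\gamma)>0$, he plays that block by Lemma~\ref{lem:fresh}(a). All terms of the sum in \eqref{eq:blocks} are then nonpositive. So is the remaining term: either $x>c$, or his inequalities are strict and $(*)$ applies. Hence Cont cannot claim $>x$ for $r$.

The number $-K$ is sustainable, and no $x\ge K$ is. Let $\ell$ be the supremum of the sustainable numbers. We have shown that the value from $\mu$ is $\ell$. Composing at the first occurrence of the limit $S$ shows that $r$ is tame and $u_r=u_{r_\ell}$.

\smallskip\noindent\emph{Effectivity.}
Case~1 uses only first-order operations on values for smaller sets $S$. In Case~2, it first gives a definition of $u_{r_x}$, with $x$ as an extra parameter. This defines the finitely many families $(r_x)_{Z,Y}$, whose values are again given by Case~1. Lemma~\ref{lem:exact} then defines sustainability, and hence $\ell$.\qed
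\end{proof}

\begin{theorem}\label{thm:halt}
The lower and upper values of a halting game with rational data are algebraic and computable. It is decidable whether the game has a value, and whether a given player has an optimal strategy.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:tame}, the lower value is $u_r$ and we have a first-order definition of it. Since all referees are tame, Lemma~\ref{lem:exact} applies to $r$. An optimal strategy from $q$ witnesses the claim $\ge u_r(q)$, and a strategy that secures this claim is optimal. So one exists exactly when $q\in Z$, which is a first-order condition. Exchange the players for the upper value, and use quantifier elimination.\qed
\end{proof}

The product used for Theorem~\ref{thm:fixed} turns a game of length $\alpha<\w^\w$ into a halting game. For rational arenas and MSO specifications, the existence of optimal strategies is therefore decidable for these lengths too.

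\section{Example}\label{sec:ex}

The arena has three non-terminal states $s,s',d$. It also has two absorbing terminal states, \emph{win} with payoff $1$ and \emph{lose} with payoff $0$. In $s$, Cont hides or runs, while Env waits or throws. The next state is given by the table.
\[
\begin{array}{c|cc}
 &\ \text{wait}\ &\ \text{throw}\ \\\hline
\text{hide}\ & s & d\\
\text{run}\ & d & \textit{lose}
\end{array}
\]
The state $s'$ is the same with the roles exchanged, with $s'$ in place of $s$ and \emph{win} in place of \emph{lose}. Every step from $d$ leads to $d$.

The limits $\{s\}$ and $\{\textit{lose}\}$ lead to \emph{lose}. The limits $\{s'\}$ and $\{\textit{win}\}$ lead to \emph{win}. Every other limit leads to $s$ or $s'$ with probability $1/2$ each. The play starts in $d$. Thus, at each limit position, a coin decides who is in danger for the next $\w$ steps.

A player in danger who runs with probability $\eps>0$ at each step loses during these $\w$ steps with probability at most $\eps$. Indeed, the first throw ends the danger, and hiding forever has probability $0$. With a fixed countable horizon, each player can make these risks summable. If the non-terminal states pay $c$, the value is therefore $c$ for every countable length.

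\begin{theorem}\label{thm:gap}
For every $c\in[0,1]$, this halting game has lower value $0$ and upper value $1$.
\end{theorem}

\begin{proof}
Fix a strategy of Cont and $\eps\in(0,1)$. Let $h$ be a past of limit length after which the coin is tossed. Consider what Cont would do if the coin chose $s$ and Env kept waiting. Let $n(h)$ be the first step at which she runs with positive probability, and let $p(h)>0$ be that probability. If there is no such step, put $n(h)=\infty$ and $p(h)=1$. Both functions are Borel.

If the coin chooses $s$, Env throws at step $n(h)$, or waits forever if $n(h)=\infty$. Then \emph{lose} is reached with probability $p(h)$. If the coin chooses $s'$, he runs with probability $\eps p(h)$ at each step. Then \emph{win} is reached with probability at most $\eps p(h)$. Summing over the limit positions gives $\Pb(\textit{win})\le\eps\,\Pb(\textit{lose})$.

If the play never halted with positive probability, Cont would lose with positive probability in each of uncountably many disjoint periods. This contradicts \eqref{eq:ccc}. So the play halts almost surely, and the expected payoff is at most $\eps$. The upper value is $1$ by symmetry.\qed
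\end{proof}

Even when a halting game has a value, long horizons need not approximate it. Replace the coin by a sure move to $s'$ and take $c=0$. Every countable horizon gives the value $0$, as above. In the halting game, let Cont throw with probability $2^{-n-2}$ at step $n$ of each visit to $s'$. Each visit then leads to \emph{win} with positive probability, whether Env runs or hides forever. By \eqref{eq:ccc} she wins almost surely.

\section{Perspectives}

Our algorithms go through the theory of the reals, and we have not determined the complexity of either problem. We also leave open whether the existence of optimal strategies is decidable for a fixed horizon $\alpha\ge\w^\w$.

Two further directions are suggested by physical systems. One is to find restrictions on hidden random states under which the values remain computable. The other is to allow Zeno behaviors that are not well ordered. There, two strategies no longer determine the law of the play by recursion, so the game itself needs a new definition.

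\begin{thebibliography}{99}
\bibitem{AHK} L.~de Alfaro, T.~A. Henzinger, O.~Kupferman. Concurrent reachability games. \emph{Theor. Comput. Sci.} 386, 2007.
\bibitem{AM} L.~de Alfaro, R.~Majumdar. Quantitative solution of omega-regular games. \emph{J. Comput. Syst. Sci.} 68, 2004.
\bibitem{BBL1} B.~Bordais, P.~Bouyer, S.~Le Roux. Optimal strategies in concurrent reachability games. \emph{CSL}, 2022.
\bibitem{BBL2} B.~Bordais, P.~Bouyer, S.~Le Roux. Subgame optimal strategies in finite concurrent games with prefix-independent objectives. \emph{FoSSaCS}, 2023.
\bibitem{Buchi} J.~R. B\"uchi. The monadic second order theory of $\w_1$. In \emph{Decidable Theories II}, Lecture Notes in Mathematics 328. Springer, 1973.
\bibitem{BL} J.~R. B\"uchi, L.~H. Landweber. Solving sequential conditions by finite-state strategies. \emph{Trans. Amer. Math. Soc.} 138, 1969.
\bibitem{Cachat} T.~Cachat. Controller synthesis \& ordinal automata. arXiv:cs/0608120, 2006.
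\bibitem{CH} J.~Cristau, F.~Horn. Graph games on ordinals. \emph{FSTTCS}, 2008.
\bibitem{DN} S.~Demri, D.~Nowak. Reasoning about transfinite sequences. \emph{ATVA}, 2005. arXiv:cs/0505073.
\bibitem{Everett} H.~Everett. Recursive games. In \emph{Contributions to the Theory of Games III}. Princeton University Press, 1957.
\bibitem{GH} H.~Gimbert, F.~Horn. Solving simple stochastic tail games. \emph{SODA}, 2010.
\bibitem{GO} H.~Gimbert, Y.~Oualhadj. Probabilistic automata on finite words: decidable and undecidable problems. \emph{ICALP}, 2010.
\bibitem{Harrington} L.~Harrington. Analytic determinacy and $0^\#$. \emph{J. Symb. Log.} 43, 1978.
\bibitem{Kuhn} H.~W. Kuhn. Extensive games and the problem of information. In \emph{Contributions to the Theory of Games II}. Princeton University Press, 1953.
\bibitem{Martin} D.~A. Martin. The determinacy of Blackwell games. \emph{J. Symb. Log.} 63, 1998.
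\bibitem{McN} R.~McNaughton. Infinite games played on finite graphs. \emph{Ann. Pure Appl. Logic} 65, 1993.
\bibitem{Rabinovich} A.~Rabinovich. The Church problem for countable ordinals. \emph{Log. Methods Comput. Sci.} 5(2), 2009. arXiv:0811.2198.
\bibitem{Tarski} A.~Tarski. \emph{A Decision Method for Elementary Algebra and Geometry}. University of California Press, 1951.
\end{thebibliography}

\section*{Appendix}

We prove Lemma~\ref{lem:exact}. Write $X=X_r$ and note that $|u|\le K-2$. Fix $\eta\in(0,1)$ smaller than every nonzero number $|u(q)-c|$. Statements about plays hold almost surely.

\paragraph{A martingale.}
Let $N_\gamma$ be the event that all transitions before $q_\gamma$ are quiet. Put $M_\gamma=u(q_\gamma)$ on $N_\gamma$. Elsewhere, let $M_\gamma$ be the level of the first transition that is not quiet.

Under any strategies, $M$ is a bounded martingale. At a successor this follows from the definition of a quiet step. At a limit $\gamma$, the martingale $(M_\beta)_{\beta<\gamma}$ has a countable index set, so it converges. If all earlier transitions are quiet, $u$ is therefore constant on the cofinal set, and the level of the limit transition is $\lim_{\beta<\gamma}M_\beta$. We conclude as for a step.

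The nondecreasing function $\gamma\mapsto\E M_\gamma^2$ is eventually constant. So $M_\gamma$ is the same random variable $M_\infty$ for all large $\gamma$.

\paragraph{Promises.}
Let $r'$ be one of the referees $r_{Z,Y}$, with payoff $X'$, and let Cont follow a discrete strategy. Its \emph{promise} $w_\gamma$ is the infimum, over the strategies of Env, of the expected payoff for $r'$ of the current residual from $q_\gamma$. By discreteness it is a Borel function of the history. As long as $r'$ has not ended the game, Lemma~\ref{lem:fresh}(b) gives $w_\gamma\le\E[X'\mid\F_\gamma]$. We need three facts.
\begin{enumerate}
\item[(P1)] \emph{As long as $r'$ has not ended the game and all promises satisfy $w_\gamma\ge u(q_\gamma)-1$, no bad transition occurs.} If Env could make the next step bad, the promise would be $-K$. Before a bad limit, $\E[X'\mid\F_\gamma]$ would tend to $-K$ by L\'evy's convergence theorem.
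\item[(P2)] \emph{If $r'$ never ends the game, then $c\ge w_\gamma$ for all large $\gamma$.} Indeed, $X'$ is $\F_\gamma$-measurable for all large $\gamma$.
\item[(P3)] \emph{If $\rho$ is a stopping time that is finite only when $r'$ has not ended the game before $q_\rho$, then}
\[
w_0\le\E[w_\rho;\rho<\infty]+\E[X';\rho=\infty].
\]
Here ``finite'' means $\rho<\infty$, that is, $\rho$ is a countable position. At $\rho$, Env can switch to an almost best reply. Only countably many replies are needed, one for each residual and state.
\end{enumerate}

\paragraph{Step 1: what an exact claim implies.}
Let $Z$ be the set of states $q$ from which Cont can claim $\ge u(q)$. Let $\sigma$ witness this claim from $q\in Z$. We show that, against every pure strategy,
\begin{enumerate}
\item[(i)] a transition preceded only by quiet ones is not bad for $Z$;
\item[(ii)] if all transitions are quiet, then $c\ge M_\infty$.
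\end{enumerate}
For this we prove by induction on $\gamma$ that, against every pure strategy,
\begin{equation}\label{eq:exact}
\E[X\mid\F_\gamma]\ge u(q_\gamma)\quad\text{on }N_\gamma.
\end{equation}

Suppose that \eqref{eq:exact} fails at $\gamma=0$ on a non-null set of signals. Env keeps his strategy on this set, and elsewhere holds Cont to $u(q)+\eps$ by Lemma~\ref{lem:fresh}(a). For small $\eps$ this refutes the claim.

Let $\gamma>0$ and let $e$ be the transition that leads to $q_\gamma$. Let $\mathcal G$ be generated by the $\F_\beta$ with $\beta<\gamma$. Since Env's strategy is pure, $e$ and $N_\gamma$ are $\mathcal G$-measurable. On the event that all transitions before $e$ are quiet, $\E[X\mid\mathcal G]$ is at least the level of $e$. This follows from the induction hypothesis, together with L\'evy's theorem if $\gamma$ is a limit. By Lemma~\ref{lem:fresh}(a), Env can hold this expectation to the worth of $e$ plus $\eps$. So $e$ is not a loss.

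If \eqref{eq:exact} failed on a non-null part of $N_\gamma$, Env could keep his strategy there and hold Cont to $u(q_\gamma)+\eps$ on the rest. For small $\eps$ this would give
\[
\E[X;N_\gamma]<\E[u(q_\gamma);N_\gamma]=\E[\text{level of }e;N_\gamma],
\]
a contradiction. This proves \eqref{eq:exact}.

Using the history as a signal, \eqref{eq:exact} shows that $q_\gamma\in Z$ on $N_\gamma$. So a quiet $e$ is not bad either, which proves (i). Taking $\gamma$ large in \eqref{eq:exact} gives (ii).

By (i) and (ii), the payoff for $r_{Z,\emptyset}$ is at least $M_\infty$. Hence $u_{Z,\emptyset}\ge u$ on $Z$.

\paragraph{Step 2: securing the exact value.}
Conversely, let $Z$ be any set with $u_{Z,\emptyset}\ge u$ on $Z$. We show that Cont secures $\ge u(q)$ from each $q\in Z$.

By tameness, each $q\in Z$ has a discrete strategy $\sigma_q$ whose initial promise for $r'=r_{Z,\emptyset}$ is at least $u(q)-\eta/2$. Cont follows $\sigma_q$ until a position $\rho$ at which $r'$ has not ended the game and $w_\rho<u(q_\rho)-\eta$. Then $q_\rho\in Z$, and she \emph{restarts} with $\sigma_{q_\rho}$, and so on.

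Let $\pi=\Pb(\rho=\infty)$ for one attempt. By (P3) and optional stopping for $M$,
\[
u(q)-\eta/2\le\E[M_\rho-\eta;\rho<\infty]+K\pi\le u(q)-\eta(1-\pi)+2K\pi .
\]
Thus $\pi\ge\eta/(2\eta+4K)$. By Lemma~\ref{lem:fresh}(b), this bound holds for each attempt given the earlier ones. So there are only finitely many restarts.

By (P1), $r'$ does not end the game with a bad transition. If it never ends the game, (P2) gives $c\ge u(q_\gamma)-\eta$ for all large $\gamma$. Then $c\ge M_\infty$ by the choice of $\eta$. Otherwise the first transition that is not quiet is a gain, or is neutral and final.

After a gain that is not final for $r$, Cont chooses the least integer $j$ such that $1/j$ is smaller than its worth minus its level. Since $r$ is tame, she can switch to a strategy that secures $u-1/j$ from the next state. In every case her conditional expected payoff is at least $M_\infty$, and after a gain it is strictly larger. Hence $\E X\ge\E M_\infty=u(q)$.

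Steps 1 and 2 show that the set $Z$ of Step~1 is the largest set described in the lemma, and that exact claims are secured on it. We keep this $Z$ from now on.

\paragraph{Step 3: securing more than the value.}
Suppose that Cont secures $>u$ from every state of $Y\subseteq Z$, and that $q\in Z$ satisfies $u_{Z,Y}(q)>u(q)$. We show that she secures $>u(q)$ from $q$.

Take a discrete strategy with $w_0>u(q)$ for $r'=r_{Z,Y}$. Cont follows it until $w_\gamma\le u(q_\gamma)$ or until $r'$ ends the game. By (P1), no bad transition occurs in this first part. After a gain she continues as in Step~2. After a quiet good transition, or when $w_\gamma\le u(q_\gamma)$, the state lies in $Z$. She then switches to a strategy that secures $\ge u$ from that state, and $>u$ if the state lies in $Y$. If the first part never ends, (P2) gives $c>M_\infty$.

Since $M$ is a martingale, $\E X\ge u(q)$. Equality is possible only if the first part almost surely ends with $w_\gamma\le u(q_\gamma)$ or with a neutral transition that is final for $r$. In that case (P3) would give $w_0\le u(q)$, which is false.

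By induction, Cont secures $>u$ from every state of the set $Y$ built in the lemma.

\paragraph{Step 4: no other strict claims.}
For this final set $Y$ we have $u_{Z,Y}\le u$ on $Z\setminus Y$. Suppose that $\sigma$ witnesses a claim $>u(q)$ with $q\notin Y$. Then $q\in Z$, and Step~1 applies to $\sigma$. Let $X'$ be the payoff for $r'=r_{Z,Y}$.

By Lemma~\ref{lem:fresh}(a), Env has a pure strategy for which $W_\gamma=\E[X'\mid\F_\gamma]$ satisfies $W_0\le u(q)+\eta/2$. Choose Borel versions of the $W_\gamma$. He follows this strategy until a position $\rho$ at which $r'$ has not ended the game and $W_\rho>u(q_\rho)+\eta$. Then $q_\rho\in Z\setminus Y$, so he can restart by another use of Lemma~\ref{lem:fresh}(a), and so on.

For one attempt, with $\pi=\Pb(\rho=\infty)$, optional stopping for $W$ and $M$ gives
\[
u(q)+\eta/2\ge\E[M_\rho+\eta;\rho<\infty]-K\pi\ge u(q)+\eta(1-\pi)-2K\pi .
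\]
The same holds for later attempts, given the past. As in Step~2, there are only finitely many restarts.

By (i), $r'$ does not end the game with a bad transition. It does not end it with a good one either. Just before a good step we would have $W_\gamma=K$, because Env's strategy is pure. Before a good limit, $W_\gamma$ would tend to $K$. Both contradict the bound $W_\gamma\le u(q_\gamma)+\eta$, which holds throughout each attempt.

So either the game ends with a neutral final transition and $X=M_\infty$, or all transitions are quiet. In the latter case $c=W_\gamma\le u(q_\gamma)+\eta$ for all large $\gamma$, and thus $X=c\le M_\infty$. Hence $\E X\le u(q)$, which contradicts the claim.

\paragraph{Conclusion.}
Let the play start from $\mu$. By tameness, Cont secures $>x$ for every $x<\mu\cdot u$. By Lemma~\ref{lem:fresh}(a), she can claim no number above $\mu\cdot u$. It remains to treat $x=\mu\cdot u$.

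If $\mu(Z)=1$, she secures $\ge x$ by Step~2. If also $\mu(Y)>0$, she secures $>x$ by Step~3. If $\mu(Z)<1$, Env holds any given strategy strictly below $u$ from the states outside $Z$, and to at most $u+\eps$ from the others. For small $\eps$ this gives $\E X<x$. Finally, if $\mu(Y)=0$, Step~4 lets him obtain $\E X\le x$.\qed

\end{document}
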